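\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dav}{\bar d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\runinheading}[1]{\par\noindent\textbf{#1}\enspace\ignorespaces}
\begin{document}
\title{The Edge Cost of Ollivier--Ricci Curvature in Expander Propagation Graphs: Lower Bounds, Hub Size, and Matching Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
We determine how many edges a message-passing graph needs in order to satisfy two standard criteria against over-squashing: a constant spectral gap and Ollivier--Ricci curvature at least $-\varepsilon$. On $n$ vertices with maximum degree at most $\Delta$, the minimum is $\Theta(n\min\{1/\varepsilon,\log n/\log\Delta\})$ for all $0\le\varepsilon\le1$ and $(\log n)^3\le\Delta\le n$. Non-negative curvature is therefore compatible with linear cost exactly when hubs of polynomial degree are allowed. For expander families of fixed maximum degree $\Delta$, the best attainable curvature is $-\Theta(1/\Delta)$. The lower bound uses a coupling whose meeting time is controlled by the average degree. The matching graphs come from linear codes and commuting Ramanujan graphs. An entropy refinement also raises the lower bound of M\"unch and Salez on the maximum degree of a non-negatively curved expander from order $\log n/\log\log n$ to order $\log n/\log\log\log n$.
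\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}
A graph neural network suffers from over-squashing when too much information must cross a narrow part of its propagation graph~\cite{AlonYahav}. Two criteria guide the design of better graphs. The spectral criterion asks for expansion, and underlies expander propagation and sparse graph transformers~\cite{Deac,Exphormer}. The geometric criterion asks that no edge have strongly negative curvature~\cite{Topping,Nguyen}, commonly measured by Ollivier--Ricci curvature (ORC)~\cite{Ollivier}. A layer sends a message along every edge, so its cost is governed by the number of edges. We seek the least cost at which both criteria can be met.

Salez~\cite{Salez} proved that expanders of bounded degree cannot be non-negatively curved, answering a question of Milman, Naor, and Ollivier. Deac, Lackenby, and Veli\v{c}kovi\'c~\cite{Deac} identified this theorem as an obstacle for scalable message passing. It does not say how much sparsity or curvature must be given up. Two examples show that the answer depends on whether hubs are permitted. A star, the graph of a single virtual node, is a non-negatively curved expander with $n-1$ edges, but one vertex receives every message. Random abelian Cayley graphs avoid hubs and use order $n\log n$ edges~\cite{AlonRoichman}.

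We accordingly fix a bound $\Delta$ on the number of messages that one vertex aggregates and a curvature tolerance $\varepsilon$. Let $e(n,\Delta,\varepsilon)$ be the least number of edges in an $n$-vertex expander with maximum degree at most $\Delta$ and ORC at least $-\varepsilon$.

\runinheading{Contributions.}
Our main result, Theorem~\ref{thm:main}, is
\begin{equation}
e(n,\Delta,\varepsilon)=\Theta\!\left(n\min\left\{\frac1\varepsilon,\frac{\log n}{\log\Delta}\right\}\right)
\label{eq:main}
\end{equation}
for all large $n$, all $0\le\varepsilon\le1$, and all $(\log n)^3\le\Delta\le n$. The analysis gives (i) a lower bound on the average degree that holds without any degree restriction; (ii) an entropy refinement, which shows that non-negatively curved expanders have maximum degree $\Omega(\log n/\log\log\log n)$; (iii) graphs of every large order attaining both branches of~\eqref{eq:main}; and (iv) infinite families of regular expanders of degree $\Delta$ and curvature $-O(1/\Delta)$, which is optimal. One narrow window remains. For $\varepsilon=0$ and $\Delta$ close to $\log n$, our bounds differ by a factor $O(\log\log\log n)$.

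We first construct the couplings, then prove the lower bound and its refinement, and then build the graphs. Section~\ref{sec:application} assembles these results into the edge budget.

\section{Related Work}
\label{sec:related}
\runinheading{Curvature and expansion in graph learning.}
Topping et al.~\cite{Topping} and Nguyen et al.~\cite{Nguyen} connect negative curvature with over-squashing and rewire to reduce it. The Cayley graphs used in expander propagation have curvature bounded above by a negative constant~\cite{Deac}. Exphormer combines an expander with virtual nodes~\cite{Exphormer}. Recent work examines the tension between the two criteria for resistance curvature~\cite{Attali} and entropic curvature~\cite{Caich}. We work with ORC throughout.

\runinheading{Obstructions to expansion.}
Salez's theorem is qualitative and applies when $n^{-1}\sum_x\deg(x)\log\deg(x)$ stays bounded~\cite{Salez}. Theorem~\ref{thm:lower} shows that this quantity is $\Omega(\log n)$ on non-negatively curved expanders, and the star attains that order. The closest quantitative work is that of M\"unch and Salez~\cite{MunchSalez}, whose conductance bound gives $\Delta\log\Delta=\Omega(\log n)$. It places no useful constraint on the edge count once $\Delta\ge\log n$. We follow their passage from coupling to total variation to expansion, using couplings of the kind introduced in~\cite{Munch,Salez}. Our change is to accumulate inverse degrees along the trajectory. Volume growth under non-negative curvature and a fixed degree bound is studied in~\cite{BHM,Zhou,PolyGrowth}. Our proofs do not use those results. Table~\ref{tab:related} compares the bounds on expanders.

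\runinheading{Transport and algebraic tools.}
We verify curvature by keeping common-neighbor mass in place and routing leftover mass through the endpoints of the edge, following Jost and Liu~\cite{JostLiu}. Kang and Park~\cite{KangPark} combine this routing with partial couplings and give the lazy mixture bound used below. The refinement adapts coupling by change of measure~\cite{ATW}; see~\cite{AltschulerChewi} for a discrete-time treatment. It also uses the classical entropy increment of a random walk~\cite{KV}. Our arithmetic graphs are built from those of Lubotzky, Phillips, and Sarnak~\cite{LPS} and from the quotients of products of trees in~\cite{Mozes,JordanLivne}. These objects are known. What we add is that they realize the optimal curvature trade-off.

\begin{table*}[t]
\caption{Expanders with ORC at least $-\varepsilon$. Here $\dav$ is the average degree, $\Delta$ bounds the maximum degree, and the spectral gap is bounded below by a constant.}
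\label{tab:related}
\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}YYY@{}}
\toprule
\textbf{Question} & \textbf{Earlier results} & \textbf{This paper}\\
\midrule
Least $\dav$ for $\varepsilon=0$, $\Delta\ge(\log n)^3$ & $O(\log n)$~\cite{AlonRoichman}; $O(1)$ for the star & $\Theta(\log n/\log\Delta)$\\
\addlinespace[2pt]
Least $\dav$ for $\varepsilon>0$, $\Delta\ge(\log n)^3$ & Qualitative obstruction as $\varepsilon\to0$~\cite{Salez} & $\Theta(\min\{1/\varepsilon,\log n/\log\Delta\})$\\
\addlinespace[2pt]
Least $\varepsilon$ for fixed $\Delta$, $n\to\infty$ & Positive~\cite{Salez} & $\Theta(1/\Delta)$\\
\addlinespace[2pt]
Least $\Delta$ for $\varepsilon=0$ & $\Omega(\log n/\log\log n)$~\cite{MunchSalez}; $O(\log n)$~\cite{AlonRoichman} & $\Omega(\log n/\log\log\log n)$\\
\bottomrule
\end{tabularx}
\end{table*}

\section{Preliminaries and Couplings}
\label{sec:setting}
\runinheading{Graphs.}
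All finite graphs $G=(V,E)$ are simple, connected, and unweighted, with $n=|V|\ge2$. We write $d$ for the graph distance, $\dav=2|E|/n\ge1$ for the average degree, and $\pi(x)=\deg(x)/(n\dav)$ for the stationary distribution. Logarithms are natural.

The spectral gap $\lambda=\lambda(G)\in(0,2]$ is the largest constant such that, for every $f:V\to\mathbb R$,
\begin{equation}
\sum_{xy\in E}(f(x)-f(y))^2\ge\lambda\min_{c}\sum_x\deg(x)(f(x)-c)^2.
\label{eq:gap}
\end{equation}
Let $(X,Y)$ be a uniform oriented edge and let $X'\sim\pi$ be independent of it. Applying~\eqref{eq:gap} to the indicators of the superlevel sets of $f$ and integrating over the level gives
\begin{equation}
\E|f(X)-f(Y)|\ge\lambda\,\E|f(X)-f(X')|.
\label{eq:l1}
\end{equation}

\runinheading{Curvature.}
The cost of a coupling $\xi$ is $\sum_{u,v}\xi(u,v)d(u,v)$, and $W_1$ is the least cost with given marginals. Let $\mu_x$ be uniform on the neighbors of $x$, and put $\mu_x^\alpha=\alpha\delta_x+(1-\alpha)\mu_x$. Define
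\[
\kappa^\alpha(G)=\min_{xy\in E}\bigl(1-W_1(\mu_x^\alpha,\mu_y^\alpha)\bigr),
\qquad \kappa=\kappa^{1/2}.
\]
Mixing a coupling of $\mu_x$ and $\mu_y$ with the atom at $(x,y)$ gives $\kappa^\alpha\ge(1-\alpha)\kappa^0$~\cite{KangPark}. For $\varepsilon\ge0$, the condition $\kappa^0\ge-\varepsilon$ therefore implies $\kappa\ge-\varepsilon$. Our lower bounds assume the latter and our constructions satisfy the former, so the results hold under either convention.

If $xy$ is an edge, every neighbor of $x$ is within distance three of every neighbor of $y$. Any partial coupling of $\mu_x$ and $\mu_y$ can thus be completed at cost at most three per unit of remaining mass. We call this \emph{residual routing}.

\subsection{Two couplings of the lazy walk}
The proofs use the kernel $P(x,\cdot)=\mu_x^{3/4}=\frac12\delta_x+\frac12\mu_x^{1/2}$. It is reversible with respect to $\pi$, has non-negative spectrum, and has spectral gap $\lambda/4$.

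\begin{lemma}[Holding and approaching]
\label{lem:coupling}
Suppose $\kappa(G)\ge-\varepsilon$. Let $x\ne y$, and let $x'$ be a neighbor of $x$ with $d(x',y)=d(x,y)-1$. There are couplings $\xi$ and $\xi'$ of $P(x,\cdot)$ and $P(y,\cdot)$, both of cost at most $(1+\varepsilon/2)d(x,y)$, such that
\[
\xi(x,y)\ge\frac12,\qquad \xi'(x',y)=\frac1{4\deg(x)}.
\]
\end{lemma}

\begin{proof}
The triangle inequality along a shortest path gives $W_1(\mu_x^{1/2},\mu_y^{1/2})\le(1+\varepsilon)d(x,y)$. Let $\xi$ be the average of an optimal coupling and $\delta_{(x,y)}$. Put
\[
\xi'=\xi+\sum_v\xi(x',v)\bigl[\delta_{(x',y)}+\delta_{(x,v)}-\delta_{(x',v)}-\delta_{(x,y)}\bigr].
\]
The marginals are unchanged. Since $\sum_v\xi(x',v)=1/(4\deg(x))\le\xi(x,y)$, the measure $\xi'$ is non-negative and has the stated atom. Each bracket has cost $-1+d(x,v)-d(x',v)\le0$.
\end{proof}

\section{A Lower Bound on the Average Degree}
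\label{sec:lower}
Throughout this section and the next, assume
\begin{equation}
\kappa(G)\ge-\varepsilon,\qquad 0\le\varepsilon\dav\le2^{-16}\lambda^2,
\label{eq:assumption}
\end{equation}
and set $T=\lceil2^{15}\dav/\lambda^2\rceil$. Because $\dav\ge1$ and $\lambda\le2$,
\begin{equation}
2^{13}\dav\le T,\qquad T+2\le2^{16}\dav/\lambda^2,\qquad\varepsilon T\le1.
\label{eq:T}
\end{equation}

\subsection{Mixing in time proportional to the average degree}
Under the second coupling of Lemma~\ref{lem:coupling}, the walkers approach at a rate set by the current inverse degree. The stationary mean of the inverse degree is exactly $1/\dav$, however large the hubs are.

\begin{proposition}[Average mixing]
\label{prop:mixing}
Under~\eqref{eq:assumption},
\[
\sum_x\pi(x)\|P^T(x,\cdot)-\pi\|_{\TV}\le\frac18.
\]
\end{proposition}

\begin{proof}
Start $(X_t,Y_t)$ from a uniform oriented edge. Use $\xi'$ while the walkers differ, and move them together after they meet. Both are $P$-chains, and $(X_t)$ is stationary. Put
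\begin{gather*}
D_t=d(X_t,Y_t),\qquad p_t=\frac1{4\deg(X_t)},\\
A=\sum_{t<T}p_t,\qquad a=\E A=\frac{T}{4\dav},\qquad M=\frac{\sqrt a}{2}.
\end{gather*}
Note that $\lambda^2a\ge2^{13}$.

Let $\rho=1+\varepsilon/2$, so that $\rho^T\le2$. The process $\rho^{-t}D_t$ is a non-negative supermartingale starting at one. Hence
\begin{equation}
\E D_t\le\rho^t,\qquad\Pr\Bigl(\max_{t\le T}D_t>M\Bigr)\le\frac2M.
\label{eq:max}
\end{equation}

Define $\phi(s)=s-s^2/(2M)$ on $[0,M]$ and $\phi(s)=M/2$ for $s>M$. This function is concave, and $0\le\phi'\le1$. For $1\le s\le M$, the value $\phi(s-1)$ lies exactly $1/(2M)$ below the tangent at $s$. Lemma~\ref{lem:coupling} therefore gives
\[
\E[\phi(D_{t+1})\mid X_t,Y_t]\le\phi(D_t)+\frac\varepsilon2D_t-\frac{p_t\one_{\{1\le D_t\le M\}}}{2M}.
\]
Take expectations and sum over $t<T$. Using $\phi\ge0$, $\phi(1)\le1$, and $1+\frac\varepsilon2\sum_{t<T}\rho^t=\rho^T$, we obtain
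\begin{equation}
\E\sum_{t<T}p_t\one_{\{1\le D_t\le M\}}\le4M.
\label{eq:occupation}
\end{equation}

The spectral gap bounds the covariance of $p_s$ and $p_t$ by $(1-\lambda/4)^{|s-t|}\E p_0^2$. Since $p_0\le1/4$, it follows that $\operatorname{Var}A\le(8T/\lambda)\E p_0^2\le2a/\lambda$. By Chebyshev's inequality,
\begin{equation}
\Pr(A<a/2)\le\frac8{\lambda a}.
\label{eq:clock}
\end{equation}
If $D_T>0$ and neither event in~\eqref{eq:max} and~\eqref{eq:clock} occurs, the sum in~\eqref{eq:occupation} equals $A\ge a/2$. Markov's inequality now yields
\[
\Pr(D_T>0)\le\frac2M+\frac8{\lambda a}+\frac{8M}a=\frac8{\sqrt a}+\frac8{\lambda a}.
\]
This probability bounds $\E\|P^T(X_0,\cdot)-P^T(Y_0,\cdot)\|_{\TV}$. Apply~\eqref{eq:l1} to $f=P^T(\cdot,z)$, sum over $z$, and use convexity and $\pi P^T=\pi$. The quantity in the statement is then at most
\[
\frac8{\lambda\sqrt a}+\frac8{\lambda^2a}<\frac18.\qedhere
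\]
\end{proof}

\subsection{Entropy and the edge count}
For the stationary $P$-chain, define
\[
H_t=\E[-\log P^t(X_0,X_t)],\qquad
\eta=\E\log(2\deg(X_0)).
\]

\begin{theorem}[Degree lower bound]
\label{thm:lower}
Under~\eqref{eq:assumption},
\begin{equation}
\frac1n\sum_x\deg(x)\log(2\deg(x))\ge2^{-17}\lambda^2\log n.
\label{eq:deglogdeg}
\end{equation}
Consequently, for every $\varepsilon\ge0$, every graph with $\kappa\ge-\varepsilon$ and maximum degree at most $\Delta$ satisfies
\begin{equation}
\dav\ge2^{-17}\lambda^2\min\left\{\frac1\varepsilon,\frac{\log n}{\log(2\Delta)}\right\},
\label{eq:lower}
\end{equation}
where $1/0=\infty$.
\end{theorem}

\begin{proof}
If $P^T(x,z)>2\pi(z)$, then $P^T(x,z)<2(P^T(x,z)-\pi(z))$. By Proposition~\ref{prop:mixing}, the event $P^T(X_0,X_T)>2\pi(X_T)$ thus has probability at most $1/4$. By Markov's inequality, so does the event $\log(2\deg(X_T))>4\eta$. When neither occurs,
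\[
P^T(X_0,X_T)\le\frac{2\deg(X_T)}{n\dav}\le\frac{e^{4\eta}}n.
\]
Since $-\log P^T\ge0$ everywhere, we conclude that
\begin{equation}
\log n\le2H_T+4\eta.
\label{eq:entropy-lower}
\end{equation}

One step first decides whether to move and then chooses a neighbor, so $H_1\le\eta$. Also $P^T(X_0,X_T)\ge\prod_{t<T}P(X_t,X_{t+1})$, which gives $H_T\le T\eta$. By~\eqref{eq:T} and~\eqref{eq:entropy-lower}, $\log n\le2^{17}\dav\eta/\lambda^2$. The left side of~\eqref{eq:deglogdeg} equals $\dav\eta$, proving the first claim.

For the second, either $\varepsilon\dav>2^{-16}\lambda^2$, or~\eqref{eq:deglogdeg} applies and $\eta\le\log(2\Delta)$.
\end{proof}

\runinheading{Example.}
A star on $n\ge3$ vertices has $\lambda=1$ and $\kappa^0=0$. The left side of~\eqref{eq:deglogdeg} is $(1+o(1))\log n$, so its order cannot be improved.

\section{An Entropy Refinement for Small Hubs}
\label{sec:refinement}
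The estimate $H_T\le T\eta$ charges each step for its full choice of neighbor. Curvature forces the endpoint to forget most of this choice when $T$ is close to $\Delta$. To show this, we bias one walker toward the other and pay for the bias in relative entropy. Let $\Delta$ bound the maximum degree, and put $L=\log(4\Delta)>1$.

\begin{lemma}[Log-Harnack inequality for bounded functions]
\label{lem:harnack}
Suppose $\kappa(G)\ge-\varepsilon$, and let $s\in(0,1/2]$ satisfy $s\ge2\varepsilon L$. Set
\[
B=2\log(3+12\Delta s),\quad a_t=\max\Bigl\{B,\,L\Bigl(1-\frac s{4L}\Bigr)^t\Bigr\}.
\]
For all $g:V\to[0,L]$, all $x,y\in V$, and all integers $t\ge0$,
\begin{equation}
P^tg(y)\le\log P^te^g(x)+a_t\,d(x,y).
\label{eq:harnack}
\end{equation}
\end{lemma}

\begin{proof}
Write $u_t=P^tg$ and $v_t=\log P^te^g$. Both take values in $[0,L]$. The case $t=0$ follows from $a_0\ge L$. Assume the claim at time $t$, and write $D=d(x,y)$. At time $t+1$, the case $D=0$ is Jensen's inequality, and the case $D\ge L$ follows from $a_{t+1}\ge1$.

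Suppose $1\le D<L$. In the coupling $\xi$ of Lemma~\ref{lem:coupling}, transfer mass $s$ from $(x,y)$ to $(x',y)$. The cost falls by $s$, the second marginal remains $P(y,\cdot)$, and the first becomes
\[
\nu_s=P(x,\cdot)+s(\delta_{x'}-\delta_x).
\]
The function $\sigma\mapsto\KL(\nu_\sigma\|P(x,\cdot))$ vanishes at zero. On $[0,s]$ its derivative is
\[
\log(1+4\sigma\deg(x))-\log(1-4\sigma/3)\le B/2.
\]
The variational formula for relative entropy therefore gives
\[
\sum_z\nu_s(z)v_t(z)\le\log Pe^{v_t}(x)+\frac{sB}2=v_{t+1}(x)+\frac{sB}2.
\]
Integrating the induction hypothesis against the modified coupling, we find
\begin{align*}
u_{t+1}(y)-v_{t+1}(x)&\le\frac{sB}2+a_t\Bigl(\bigl(1+\tfrac\varepsilon2\bigr)D-s\Bigr)\\
&\le a_tD\Bigl(1+\frac\varepsilon2-\frac s{2L}\Bigr)\le a_{t+1}D.
\end{align*}
The second step uses $B\le a_t$ and $D<L$. The third uses $s\ge2\varepsilon L$.
\end{proof}

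\begin{theorem}[Refined lower bound]
\label{thm:refined}
Under~\eqref{eq:assumption},
\begin{equation}
\log n\le\frac{2^{20}}{\lambda^2}\,\dav\log\frac{2\Delta L}{\dav}
\le\frac{2^{20}}{\lambda^2}\,\Delta\log\bigl(2\log(4\Delta)\bigr).
\label{eq:refined}
\end{equation}
\end{theorem}

\begin{proof}
Put $s=4L^2/T$ and $B=2\log(3+12\Delta s)$. We claim that
\begin{equation}
H_T\le T(B+2).
\label{eq:entropy-upper}
\end{equation}
If $s>1/2$, then $B\ge\log(2\Delta)\ge\eta$, and $H_T\le T\eta$ suffices. Otherwise Lemma~\ref{lem:harnack} applies, because $\varepsilon T\le1$ gives $s\ge2\varepsilon L$. By stationarity,
\[
H_{t+1}-H_t=\E\log\frac{P^t(X_1,X_{t+1})}{P^{t+1}(X_0,X_{t+1})}.
\]
Condition on $X_0=x$ and $X_1=y$, so that $d(x,y)\le1$ and $X_{t+1}\sim P^t(y,\cdot)$. Let $r(z)=P^t(y,z)/P^{t+1}(x,z)$, with $0/0=0$. Since $P(x,y)\ge1/(4\Delta)$, we have $r\le4\Delta$. Thus $g=\log\max\{1,r\}$ takes values in $[0,L]$. Since $P^{t+1}(x,z)\ge\frac34P^t(x,z)$,
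\[P^te^g(x)\le1+P^tr(x)\le\frac73<e.
\]
By~\eqref{eq:harnack}, the conditional expectation of $\log r(X_{t+1})$ is at most $P^tg(y)\le1+a_t$. Finally, $H_0=0$ and $\sum_{t<T}a_t\le TB+4L^2/s=T(B+1)$. This proves~\eqref{eq:entropy-upper}.

Let $\Lambda=\log(2\Delta L/\dav)$. We have $\Lambda\ge1$ because $2L>e$. The bound $T\ge2^{13}\dav$ gives
\[
3+12\Delta s\le4\Delta L^2/\dav\le e^{2\Lambda},
\]
so $H_T\le6T\Lambda$. Moreover $4\eta\le4(\Lambda+\log\dav)\le T\Lambda$. Equation~\eqref{eq:entropy-lower} gives $\log n\le13T\Lambda$, and~\eqref{eq:T} gives the first inequality in~\eqref{eq:refined}. The second holds because $u\mapsto u\log(2\Delta L/u)$ increases on $(0,\Delta]$.
\end{proof}

\section{Matching Constructions}
\label{sec:constructions}
Each construction starts from a regular core. Attaching leaves to the core trades a small amount of curvature for a large reduction in average degree.

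\subsection{Attaching leaves at a prescribed order}

\begin{lemma}[Padding]
\label{lem:padding}
Let $G_0$ be $K$-regular on $m$ vertices. Let $j$ and $n$ be integers with $1\le j\le K$ and $n\ge mj$. There is a graph $G$ on exactly $n$ vertices, of maximum degree at most $4K\sqrt{n/(mj)}$, such that
\begin{gather*}
\dav(G)\le\frac{4K}j+2,\qquad\lambda(G)\ge\frac{\min\{\lambda(G_0),1\}}4,\\
\kappa^0(G)\ge\min\Bigl\{0,\ \kappa^0(G_0)-\frac{3j}K\Bigr\}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $b\ge1$ be the least integer with $mb(1+jb)\ge n$. Then
\[
mb\le n,\qquad mjb^2\le4n.
\]
For $b=1$ these follow from $n\ge mj$. For $b\ge2$ they follow from $n>m(b-1)(1+j(b-1))$.

Form a core on $V(G_0)\times\{1,\ldots,b\}$ by joining $(x,i)$ to $(y,i')$ whenever $xy$ is an edge of $G_0$. It is $Kb$-regular. Attach $n-mb$ leaves, with at most $jb$ at each core vertex. The maximum degree is at most $2Kb$, and the degree sum is at most $mKb^2+2n$. Both degree bounds follow.

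At a leaf edge, one measure is the point mass at the core endpoint and the other is supported on its neighbors. The non-lazy curvature is zero. At a core edge, put $\theta=j/K$. Each of the two measures dominates $1-\theta$ times the uniform measure on its core neighbors. Couple these parts by an optimal coupling in $G_0$, with a common uniform second coordinate, and finish by residual routing. The cost is at most
\[
(1-\theta)(1-\kappa^0(G_0))+3\theta\le1-\kappa^0(G_0)+3\theta.
\]

The walk on the core has the eigenvalues of the walk on $G_0$, together with zeros. Its gap is at least $\lambda'=\min\{\lambda(G_0),1\}$. Given $f$, let $c$ be its mean on the core. Let $\mathcal E_{\rm c}$ and $\mathcal E_{\rm l}$ be the sums of its squared differences over core edges and leaf edges. For a leaf $u$ at $x$, use
\[
(f(u)-c)^2\le2(f(u)-f(x))^2+2(f(x)-c)^2.
\]
This gives
\begin{align*}
\sum_v\deg(v)(f(v)-c)^2&\le4Kb\sum_{x\in\mathrm{core}}(f(x)-c)^2+2\mathcal E_{\rm l}\\
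&\le\frac4{\lambda'}(\mathcal E_{\rm c}+\mathcal E_{\rm l}),
\end{align*}
as required by~\eqref{eq:gap}.
\end{proof}

\subsection{Non-negative curvature from linear codes}
The next core is a union of lines over a finite field. The distance of the associated code supplies expansion, and the triangles inside each line supply positive curvature.

\begin{theorem}[Non-negatively curved expanders]
\label{thm:codes}
Suppose $n\ge2$ and $2^{15}\log n\le\Delta\le n$. There is an $n$-vertex graph of maximum degree at most $\Delta$ with
\[
\kappa^0\ge0,\qquad\lambda\ge\frac1{16},\qquad
\dav\le\frac{450\log n}{\log(\Delta/\log n)}.
\]
\end{theorem}

\begin{proof}
Let $q\ge8$ be the largest power of two with $q^5\le\Delta/\log n$. Then $q^7>\Delta/\log n$. Choose the integer $r$ with $q^{r+1}\le n<q^{r+2}$. Since $q^5\le n$, we have $r\ge4$.

Sample $v_1,\ldots,v_{4r}$ independently and uniformly from $\F_q^r$. The probability that some pair is linearly dependent is at most $8r^2(q+1)q^{-r}<1/2$. The probability that some nonzero linear functional vanishes on at least $3r$ of them is at most $q^r2^{4r}q^{-3r}\le4^{-r}$. Fix vectors for which neither event occurs.

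Let $G_0$ be the Cayley graph of $\F_q^r$ generated by all nonzero multiples of these vectors. Its degree is $K=4r(q-1)$. A nontrivial character has the form $\chi\circ\ell$, where $\chi$ is a fixed nontrivial additive character of $\F_q$ and $\ell$ is a nonzero functional. Its mean on the nonzero multiples of $v_i$ is $1$ if $\ell(v_i)=0$ and $-1/(q-1)$ otherwise. Hence $\lambda(G_0)\ge1/4$.

Consider an edge $xy$. The other $q-2$ points of its line are common neighbors, and their mass stays in place. Move the mass at $y$ to $x$, and translate the remaining mass by $y-x$. Each of these moves has length one, so $\kappa^0(G_0)\ge(q-2)/K$.

Apply Lemma~\ref{lem:padding} with $m=q^r$ and $j=q/4$. We have $3j\le q-2$ and $1\le n/(mj)<4q$. The resulting graph has $\kappa^0\ge0$ and $\lambda\ge1/16$. Its maximum degree is at most $32rq^{3/2}\le q^5\log n\le\Delta$. Its average degree is at most $64r+2$, and $r\le7\log n/\log(\Delta/\log n)$.
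\end{proof}

\subsection{Small negative curvature from several primes}
A Cartesian product of $k$ copies of a regular graph has curvature at least $-2/k$, but its spectral gap is $O(1/k)$. We need the squares of a product while each of the $k$ directions expands the whole vertex set.

For a prime $p\equiv1\pmod4$, let $S_p$ be the set of integer quaternions of norm $p$ whose real part is positive and odd and whose other coefficients are even. It has $p+1$ elements and is closed under conjugation. We use two known facts.
\begin{enumerate}
\item[(F1)] Let $q>p$ be a prime with $q\equiv1\pmod4$. Reduction modulo $q$ maps $S_p$ to a symmetric subset of $\mathrm{PGL}_2(\F_q)$. It generates $\mathrm{PSL}_2(\F_q)$ if $p$ is a square modulo $q$, and $\mathrm{PGL}_2(\F_q)$ otherwise. The second largest adjacency eigenvalue of the Cayley graph of the generated group is at most $2\sqrt p$~\cite{LPS}.
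\item[(F2)] Let $p\ne p'$ be two such primes. For $\alpha\in S_p$ and $\beta\in S_{p'}$, there is a unique pair $(\beta',\alpha')\in S_{p'}\times S_p$ with $\alpha\beta=\pm\beta'\alpha'$~\cite{Mozes}.
\end{enumerate}

\begin{theorem}[Nearly non-negative curvature]
\label{thm:lps}
There is an absolute constant $C$ such that, for $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-5}$, some $n$-vertex graph of maximum degree at most $C\varepsilon^{-2}\log(2/\varepsilon)$ satisfies
\[
\kappa^0\ge-\varepsilon,\qquad\lambda\ge1/8,\qquad\dav\le C/\varepsilon.
\]
\end{theorem}

\begin{proof}
Put $k=\lceil7/\varepsilon\rceil$. By the prime number theorem in arithmetic progressions, there is an integer $Z=O(k\log k)$, with $Z\ge17$, such that $[Z,2Z]$ contains $2k$ primes congruent to $1$ modulo $4$. When $C$ is large enough, the same theorem provides a prime $q\equiv1\pmod4$ with
\[
2Z<\tfrac12(n/Z)^{1/3}\le q\le(n/Z)^{1/3}.
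\]
Choose $k$ of the primes in $[Z,2Z]$ with the same quadratic character modulo $q$. By (F1), their sets $S_p$ generate the same group. Its order $m$ lies in $[q^3/3,q^3]$. Let $G_0$ be its Cayley graph for the union of these sets.

The generators have distinct images. Indeed, if $\alpha\in S_p$ and $\beta\in S_{p'}$ have the same image, then $q$ divides the imaginary coefficients of $\alpha\bar\beta$. These have absolute value at most $\sqrt{pp'}<q$, so they vanish. Thus $pp'$ is a square, $p=p'$, and $\alpha=\beta$. Similarly, no generator maps to the identity. So $G_0$ is simple, with degree
\[
K=\sum_p(p+1)\in[k(Z+1),\,3kZ].
\]
On functions orthogonal to constants, (F1) bounds the Rayleigh quotient of its adjacency operator by $\sum_p2\sqrt p\le K/2$. Hence $\lambda(G_0)\ge1/2$.

Fix an edge from $x$ to $x\alpha$, with $\alpha\in S_p$, and another chosen prime $p'$. The map $\beta\mapsto\beta'$ in (F2) permutes $S_{p'}$. To see this, rewrite the relation as $\bar\beta'\alpha=\pm\alpha'\bar\beta$; uniqueness in (F2) then recovers $\beta$ from $\beta'$ and $\alpha$. Match the neighbor $x\beta'$ of $x$ with the neighbor $x\alpha\beta=x\beta'\alpha'$ of $x\alpha$. These vertices are adjacent. Doing this for all $p'\ne p$ leaves mass $(p+1)/K\le2/k$. Residual routing gives $\kappa^0(G_0)\ge-4/k$.

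Apply Lemma~\ref{lem:padding} with $j=Z$. Here $1\le n/(mj)\le24$ and $k\le K/j\le3k$. We obtain $\kappa^0\ge-7/k$, $\lambda\ge1/8$, $\dav\le12k+2$, and maximum degree at most $20K=O(k^2\log k)$.
\end{proof}

\subsection{Regular graphs of optimal degree}
The core in Theorem~\ref{thm:lps} has large degree because distinct rational primes must grow. In a number field, many primes can have the same norm. This removes the need for hubs.

Let $k=2^h$, and let $F$ be generated over $\Q$ by the square roots of $h$ distinct primes congruent to $1$ modulo $3$. This field is totally real of degree $k$, and $3$ splits completely in it. The Hamilton quaternion algebra over $F$ is definite at every real place and split at each of the $k$ primes above $3$. Its norm-one elements with coefficients in $\mathcal O_F[1/3]$ consequently form a cocompact lattice $\Gamma$ in $\mathrm{SL}_2(\Q_3)^k$. Let $\Gamma_j$ be the normal subgroup of elements congruent to $1$ modulo $5^j$.

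The coset space $\mathcal T=\mathrm{SL}_2(\Q_3)/\mathrm{SL}_2(\mathbb Z_3)$ is one color class of the $4$-regular tree. Joining vertices at tree distance two makes $\mathcal T$ a $12$-regular graph. The tree has spectrum $[-2\sqrt3,2\sqrt3]$, so the spectrum of $\mathcal T$ lies in $[-4,8]$. Let $A_i$ be the adjacency operator in coordinate $i$ of the Cartesian power $\mathcal T^k$. We use the Ramanujan bound in the following form.
\begin{enumerate}
\item[(F3)] Suppose $\Gamma_j$ acts freely on the vertices of $\mathcal T^k$. For each $i$, the eigenvalues of $A_i$ on zero-sum functions on $\Gamma_j\backslash\mathcal T^k$ lie in the spectrum of $\mathcal T$.
\end{enumerate}
This is the standard combination of three theorems, used for such quotients by Jordan and Livn\'e~\cite{JordanLivne}. Strong approximation shows that only constants are invariant under a single factor $\mathrm{SL}_2(\Q_3)$. The Jacquet--Langlands correspondence~\cite{JL} assigns the remaining eigenvalues to Hilbert cusp forms of parallel weight two. These forms are tempered at every finite place, by Blasius~\cite{Blasius}.

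\begin{theorem}[Regular families]
\label{thm:regular}
For every power of two $k$, there are arbitrarily large $12k$-regular graphs with $\lambda\ge1/3$ and $\kappa^0\ge-2/k$.
\end{theorem}

\begin{proof}
The action of $\Gamma$ on $\mathcal T^k$ is proper and cocompact. The elements that move some vertex by distance at most two therefore lie in finitely many conjugacy classes. The groups $\Gamma_j$ are normal, nested, of finite index, and have trivial intersection. For large $j$, they contain no such element except the identity. The quotient $G_j=\Gamma_j\backslash\mathcal T^k$ is then a finite simple $12k$-regular graph, and its order tends to infinity with $j$.

Its adjacency operator is $\sum_iA_i$, so (F3) gives $\lambda(G_j)\ge1-8/12$. For an edge of $\mathcal T^k$ in coordinate $i$, let both endpoints make the same move in any other coordinate. This transports mass $1-1/k$ over distance one. Residual routing gives total cost at most $1+2/k$. The projection to $G_j$ is bijective on neighborhoods and does not increase distances, so the same bound holds there.
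\end{proof}

\section{Application: The Edge Budget of a Propagation Graph}
\label{sec:application}
Fix $\lambda_*\in(0,1/16]$. Call a graph $(\Delta,\varepsilon)$-\emph{admissible} if its maximum degree is at most $\Delta$, its gap is at least $\lambda_*$, and $\kappa\ge-\varepsilon$. Then $e(n,\Delta,\varepsilon)$ is the least number of edges in an admissible graph on $n$ vertices. Constants below may depend on $\lambda_*$.

\begin{theorem}[Optimal trade-off]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all large $n$, uniformly over $0\le\varepsilon\le1$ and $(\log n)^3\le\Delta\le n$,
\[
e(n,\Delta,\varepsilon)=\Theta\!\left(n\min\left\{\frac1\varepsilon,\frac{\log n}{\log\Delta}\right\}\right).
\]
\item[(b)] Fix $\delta>0$. For all large $n$ and $(\log n)(\log\log n)^\delta\le\Delta\le n$,
\[
e(n,\Delta,0)=\Theta_\delta\!\left(\frac{n\log n}{\log(\Delta/\log n)}\right).
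\]
\item[(c)] For $\Delta\ge12$, let $\varepsilon_*(\Delta)$ be the infimum of the $\varepsilon\ge0$ for which arbitrarily large admissible graphs exist. Then
\[
2^{-16}\lambda_*^2/\Delta\le\varepsilon_*(\Delta)\le48/\Delta.
\]
\item[(d)] A $(\Delta,0)$-admissible graph on $n$ vertices requires $\Delta=\Omega(\log n/\log\log\log n)$.
\end{enumerate}
The same statements hold with $\kappa^0$ in place of $\kappa$.
\end{theorem}

\begin{proof}
(a) The lower bound is~\eqref{eq:lower}. In this range $\log(\Delta/\log n)\ge\frac23\log\Delta$, so Theorem~\ref{thm:codes} gives $O(n\log n/\log\Delta)$ edges. The other term can be smaller only if $\varepsilon\ge1/\log n$. Theorem~\ref{thm:lps} then applies for large $n$. It gives $O(n/\varepsilon)$ edges and maximum degree $O((\log n)^2\log\log n)\le\Delta$.

(b) The upper bound is Theorem~\ref{thm:codes}. For the lower bound, put $w=\Delta/\log n$ and $z=(\log n)/\dav$. Theorem~\ref{thm:refined} gives $z\le C(\log(2wL)+\log z)$ with $C=2^{20}\lambda_*^{-2}$. Since $C\log z\le z/2+O(1)$, we obtain $z=O(\log(2wL))$. Finally, $L=\log(4w)+\log\log n\le\log(4w)+w^{1/\delta}$, so $z=O_\delta(\log w)$.

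(c) If $\varepsilon\le2^{-16}\lambda_*^2/\Delta$, every admissible graph satisfies~\eqref{eq:assumption}, and~\eqref{eq:deglogdeg} bounds its order. For the upper bound, apply Theorem~\ref{thm:regular} with the largest power of two $k\le\Delta/12$.

(d) We may assume $\Delta\le\log n$. Then $\log(2\log(4\Delta))=O(\log\log\log n)$, and~\eqref{eq:refined} gives the claim.

The last statement follows because $\kappa^0\ge-\varepsilon$ implies $\kappa\ge-\varepsilon$, and all our constructions bound $\kappa^0$.
\end{proof}

\runinheading{Network interpretation.}
By~\eqref{eq:lower} and Theorem~\ref{thm:codes}, a layer with $O(n)$ messages can have a constant gap and non-negative curvature exactly when vertices may aggregate $n^{\Omega(1)}$ messages. The leaves in the construction can be read as data nodes and the core as a network of virtual nodes. A fixed tolerance $\varepsilon>0$ changes the conclusion. Regular graphs of degree $O(1/\varepsilon)$ then suffice along an infinite sequence of orders, with a gap that does not depend on $\varepsilon$. Hubs of degree $n^{o(1)}$ cannot reduce their edge count by more than a constant factor.

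\section{Discussion and Limitations}
\label{sec:limitations}
We have not proved that non-negatively curved expanders need maximum degree $\Omega(\log n)$. Theorem~\ref{thm:main}(d) is within a factor $O(\log\log\log n)$ of that order. The loss enters in Lemma~\ref{lem:harnack}, where a bias along one edge must compensate for pairs at distances up to $L$. We do not know whether it is necessary. We have also not optimized the constants or the dependence on the gap.

The lower bounds require a curvature bound on every edge, whereas Salez's qualitative theorem tolerates a vanishing fraction of exceptions. They concern uniform neighbor aggregation. Arbitrary learned weights could make the approaching step of Lemma~\ref{lem:coupling} much less likely, and are not covered.

The constructions choose the propagation graph freely, as expander propagation does, and need not contain a prescribed input graph. Theorems~\ref{thm:codes} and~\ref{thm:lps} cover every large order, while Theorem~\ref{thm:regular} gives an infinite sequence of orders. Finally, the results give the cost of two design criteria. They do not show that meeting these criteria improves accuracy on a particular task.

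\section{Conclusion}
We have determined, up to constants, the number of edges needed for expansion together with a prescribed ORC lower bound, whenever degrees up to $(\log n)^3$ or more are permitted. Inverse degrees along a coupled walk give the lower bound, and codes and commuting Ramanujan graphs attain it. At fixed maximum degree $\Delta$, the optimal curvature is $-\Theta(1/\Delta)$. The exact threshold near $\Delta=\log n$ and the analogous problem for weighted aggregation remain open.

\end{document}
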